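# Worst-Case Regret Bounds for Multi-Stage Decisions Driven by Plackett–Luce Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking, a selling season with stock-outs and a knockout tournament share one structure: a sequence of choices, each made from a menu that depends on the earlier ones. We study regret minimization over such procedures when the choices follow a *Plackett–Luce* (PL) model with $n$ unknown weights. In each of $T$ rounds the learner selects a known procedure with at most $H$ steps and a known reward function with values in $[0,1]$, and it observes every menu and every choice. The finite sets of available procedures may vary arbitrarily between rounds, provided that they are fixed in advance. We prove a regret bound of order $\tilde{\mathcal O}\big(\sqrt{n\sum_t\sigma_t^2}+n^2\big)$, where $\sigma_t^2$ is the largest reward variance in round $t$. The bound holds for all positive weights, is polylogarithmic in $H$, and does not depend on the number of procedures or the size of the menus. Both terms are necessary in the worst case. For the average revenue of a top-$m$ ranking it gives $\tilde{\mathcal O}(\sqrt{nT/m}+n^2)$ under arbitrary constraints on the assortments, and we prove a lower bound matching the leading term. The result is statistical: the algorithm enumerates the available procedures.

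## 1 Introduction

In the PL model (Luce, 1959; Plackett, 1975), an arm is chosen from a menu with probability proportional to its weight. Regret bounds for this model usually deteriorate when the weights are far apart, because light arms are rarely chosen and comparisons with them are scarce. In *Multinomial Logit* (MNL) bandits, the difficulty appears as a dependence on the relative weight $\theta_0$ of the no-choice option (Agrawal et al., 2019; Saha and Gaillard, 2025). In contextual versions it appears as a curvature constant $\kappa$ (Lee and Oh, 2024; Zhang et al., 2026).

Migali et al. (2026) removed this dependence for one problem. Their learner may play any $k$ arms, observes the first $m$ positions of a PL ranking, and maximizes the average weight of the played arms. The minimax rate is $\sqrt{nT/m}$ when $k\le n/2$ and $T$ is large. Their algorithm keeps a strong pivot in every played set and accepts or rejects arms one at a time. It therefore relies on both the objective and the freedom to play any set, and it does not cover revenue maximization.

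Many applications offer neither convenience. The value of an arm depends on what is shown with it, the assortments are constrained, and the learner does not control the later menus. A ranking removes the arms already ranked, and a retailer's shelf loses the products that sell out. In such problems the unknown weights also determine *which comparisons will be observed*. Table 1 summarizes the closest bounds.

**Table 1:** Regret bounds under the PL model. The first two rows are as reported by Migali et al. (2026). The third is specialized to one-hot features.

| Paper | Feedback per round | Objective | Upper bound | Uniform in $\theta$? |
|---|---|---|---|---|
| Agrawal et al. (2019) | one choice | revenue | $\tilde{\mathcal O}(\sqrt{nT/\theta_0})$ | ✗ |
| Saha and Gaillard (2025) | one choice | revenue | $\tilde{\mathcal O}(\sqrt{\min\{\theta_0^{-1},n\}nT}+n^2k^2\theta_0^{-2})$ | ✗ |
| Zhang et al. (2026) | one choice | revenue | $\tilde{\mathcal O}(\sqrt{nT}+n^2/\kappa)$ | ✗ |
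| Migali et al. (2026) | top-$m$ ranking | top-$k$ | $\tilde{\mathcal O}(\sqrt{nT/m}+kn^2/m)$ | ✓ |
| Theorem 3 | top-$m$ ranking | average revenue | $\tilde{\mathcal O}(\sqrt{nT/m}+n^2)$ | ✓ |
| Theorem 2 | $H$ adaptive menus | any known $[0,1]$-valued function of the choices | $\tilde{\mathcal O}(\sqrt{n\sum_t\sigma_t^2}+n^2)$ | ✓ |

General-purpose methods do not reach this rate. A likelihood confidence set has squared radius of order $n$, and there are at least $n-1$ directions to explore, so the usual analysis gives a leading term of at least $n\sqrt T$.

**Research Question:** Does the rate $\sqrt{nT}$, uniform in the weights, extend to *every* objective and *every* multi-stage procedure built from observed PL choices?

**Original Contribution.** The answer is affirmative, up to an additive $\tilde{\mathcal O}(n^2)$, when the rewards are known bounded functions of the choices and the finite sets of available procedures are fixed in advance.

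- In Section 3 we give two lower bounds (Theorem 1). They show that neither the variance term nor the additive term can be improved by more than logarithmic factors in general.
- In Section 4 we introduce Random-Pivot Elimination and prove a worst-case and a gap-dependent bound (Theorem 2). The main step splits the estimation error into two parts. One is small in Hellinger distance and yields the leading term. The other is small in total variation, by a maximum principle for graph Laplacians, and yields the additive term.
- In Section 5 we apply the result to rankings and to inventory planning with stock-outs (Theorem 3). We know of no earlier $\tilde{\mathcal O}(\sqrt{nT/m})$ leading term, uniform in the weights, for the average revenue of a top-$m$ ranking with $m\ge2$.

The top-$k$ reward of Migali et al. (2026) is not the mean of a function of the observed ranking, so their theorem is not a special case of ours. Appendix A discusses related work. Appendices B to D contain the proofs.

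## 2 Setting

There are $n\ge2$ arms, indexed by $[n]=\{1,\dots,n\}$, with unknown weights $\theta\in(0,\infty)^n$ and utilities $u_i=\ln\theta_i$. A no-choice option, if present, is one of the arms. For $v\in\mathbb R^n$ and a nonempty *menu* $S\subseteq[n]$, let
$$p^v_S(i)=\frac{e^{v_i}}{\sum_{j\in S}e^{v_j}},\qquad i\in S.$$
We write $\mu(y)=1/(1+e^{-y})$.

A *plan* $a$ of length $H$ is a procedure of the following form.

1. It draws a seed $\omega$ from a finitely supported distribution.
2. At each step $h\in[H]$ it forms a menu $S_h$ as a function of $(\omega,I_1,\dots,I_{h-1})$. The environment then draws the choice $I_h\sim p^u_{S_h}$.
3. It pays a reward $r_a(\omega,I_1,\dots,I_H)\in[0,1]$.

Shorter plans are padded with singleton menus. The seed distribution, the menu functions and $r_a$ are known to the learner. We denote the mean and the standard deviation of the reward by $g_\theta(a)$ and $\sigma_\theta(a)$.

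Two examples will recur. In both, $\gamma\in[0,1]^n$ is a known revenue vector, which may differ between plans.

- A *stock plan* starts with integer stocks $c_i\ge0$ such that $\sum_ic_i\ge H$. Each menu consists of the arms still in stock, each choice consumes one unit, and the reward is $\frac1H\sum_h\gamma_{I_h}$. A no-choice option has stock $H$ and revenue $0$.
- A *top-$m$ plan* is a stock plan with $H=m$ and one unit of each arm in an assortment $S$. Its choices are the first $m$ positions of a PL ranking of $S$. For $m=1$, its mean reward is the revenue objective of MNL bandits.

**Learning Problem.** A sequence $\mathcal A_1,\dots,\mathcal A_T$ of nonempty finite sets of plans of length $H$ is fixed before the interaction. In round $t$ the learner is shown $\mathcal A_t$, plays some $a_t\in\mathcal A_t$, and observes its menus and choices. The expected regret is
$$\mathbb E\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_t(a_t),\qquad \Delta_t(a)=\max_{a'\in\mathcal A_t}g_\theta(a')-g_\theta(a).$$
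We put $\sigma_t=\max_{a\in\mathcal A_t}\sigma_\theta(a)$. The learner does not know these numbers. The notation $\tilde{\mathcal O}$ hides only absolute constants and powers of $\ln(nHT)$.

## 3 Regret Lower Bounds

**Theorem 1 (Worst-Case Lower Bounds).** *There is an absolute constant $C_1>0$ for which the following hold, with the same set of plans in every round.*

1. *Let $m\ge1$, $n\ge3m$ and $T\ge n$. There is a set of top-$m$ plans, with assortments of size $2m$, on which every policy has expected regret at least $C_1\sqrt{nT/m}$ for some $\theta\in[1,2]^n$.*
2. *Let $n\ge4$, $T\ge1$ and $\sigma>0$. There is a set of one-step plans on which every policy has expected regret at least $C_1\min\{T,n^2\}$ for some $\theta$ with $\sigma_t\le\sigma$ for all $t$.*

*Proof Sketch.* The first part uses the parallel games of Audibert et al. (2014), as do Migali et al. (2026). It also needs an estimate of how one weight affects the revenue of a ranking. In the second part the weights are so far apart that all outcomes are almost deterministic, and the learner must find one profitable pair among about $n^2/4$. Appendix B gives the full proof. □

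Take $m=1$ in the first part and multiply the rewards by $\sigma$. Together with the second part, this shows that the worst-case regret over problems with $\max_t\sigma_t\le\sigma$ is
$$\Omega\big(\min\{T,\ \sigma\sqrt{nT}+n^2\}\big)\qquad\text{for all } n\ge4,\ H\ge1,\ \sigma\in(0,1]. \tag{1}$$

## 4 The Random-Pivot Elimination Algorithm

Let $K_1,K_2$ be sufficiently large absolute constants, and set
$$L=4\ln(2nHT),\qquad \lambda=\frac1{n^3L^2},\qquad \tau=\frac1{K_1nL},\qquad \bar\ell=\lceil\log_2T\rceil .$$

**Algorithmic Rationale.** Following Auer (2002), the algorithm has accuracy levels $\ell\in[\bar\ell]$ that do not share data. That device alone is not enough here, since the menus of a round depend on its choices. Each level therefore splits its rounds at random into a *design sample*, which decides what to explore, and an *estimation sample*, which is used only for prediction.

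The quantities below belong to one level. The counts, matrices and estimates are computed at the start of a round and stay fixed during it.

1. *Win counts.* Let $W_{ij}$ be the number of steps in the design sample at which $i$ was chosen from a menu containing $j$. Put $N_{ij}=W_{ij}+W_{ji}$ and define the polytope
$$\mathcal C=\Big\{v\in[0,nL]^n:\ \Big|\sqrt{W_{ij}}-\sqrt{N_{ij}\,\mu(v_i-v_j)}\Big|\le\sqrt L\ \text{ for all } i\ne j\Big\}.$$
The *novelty* of arm $i$ in a menu $S$, and the *core* of $S$, are
$$\nu_S(i)=\min\Big\{1,\sum_{j\in S\setminus\{i\}}\frac{16L}{W_{ij}}\Big\},\qquad S^\circ=\{i\in S:\nu_S(i)<1\},$$
with $1/0=\infty$. Within a core, all weight ratios are known up to a constant factor.

2. *Random pivots.* The level has a pilot estimate $\hat u$, defined in the next item. At each step whose core is nonempty, the learner privately draws a pivot $J\sim p^{\hat u}_{S^\circ}$, independently of the choice $I$. The pivot does not affect play. If $I\in S^\circ\setminus\{J\}$, the step produces a *duel*. Writing $\{I,J\}=\{i,j\}$ with $i<j$, we record
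$$x=e_i-e_j,\qquad o=x^\top\hat u,\qquad Y=\mathbb I[I=i].$$
Given the past, the menu and the unordered pair, the two orientations have probabilities proportional to $e^{u_i+\hat u_j}$ and $e^{u_j+\hat u_i}$. Hence
$$\mathbb P[Y=1\mid \text{past, menu, pair}]=\mu(x^\top u-o). \tag{2}$$

3. *Capped weights.* Every duel has a weight $w\in[0,1]$. Let
$$V=\lambda\,\mathrm{Id}+\sum_{\text{design duels}}wxx^\top,\qquad R_{ij}=(e_i-e_j)^\top V^{-1}(e_i-e_j).$$
The duels of the current round are weighted in order. Each receives the largest $w\le1$ that keeps the round's running total of $w\,x^\top V^{-1}x$ at most $\tau$. The matrix $G=\sum wxx^\top$ of the round thus satisfies
$$\operatorname{tr}(V^{-1}G)=\min\Big\{\tau,\sum_{\text{duels of the round}}x^\top V^{-1}x\Big\},\qquad G\preceq\tau V. \tag{3}$$
The pilot $\hat u$ minimizes over $\mathcal C$ the convex function
$$F(v)=\sum_{\text{design duels}}w\big[\ln(1+e^{x^\top v-o})-Y(x^\top v-o)\big].$$
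If $\mathcal C$ is empty, we set $\hat u=0$.

4. *Exploration score.* At a step with menu $S$ and pivot $J$, define
$$z(i)=\min\{1,\ \nu_S(i)+R_{iJ}/\tau\}\ \text{ for } i\in S^\circ,\qquad z(i)=1\ \text{ for } i\in S\setminus S^\circ .$$
The *surprise* of a round is $Z=\min\{1,\sum_hz_h(I_h)\}$. The *score* $s(a)$ is the expectation of $Z$ when $a$ is run with the pilot $\hat u$ in place of $u$.

5. *Prediction.* The estimation sample corrects the pilot by one linear step:
$$\hat V=\lambda\,\mathrm{Id}+\sum_{\text{estimation duels}}wxx^\top,\qquad \tilde u=\hat u+\hat V^{-1}\sum_{\text{estimation duels}}wx\,\frac{Y-\mu(x^\top\hat u-o)}{\mu'(x^\top\hat u-o)} .$$
The *prediction model* draws the pivot as above, sets $D=\{i\in S:z(i)<1\}$, and draws the choice from $p^{\tilde u}_D$. Note that $J\in D$. If the core is empty, it draws the choice uniformly from $S$. Let $\tilde g(a)$ and $\tilde\sigma(a)$ be the mean and the standard deviation of $r_a$ in this model.

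**Algorithm 1** Random-Pivot Elimination. All ties are broken by a fixed rule.

> In each round $t\in[T]$:
>
> 1. Set $\mathcal B\leftarrow\mathcal A_t$.
> 2. For $\ell=1,\dots,\bar\ell$, using the quantities of level $\ell$:
>    - **Explore.** If some $a\in\mathcal B$ has $s(a)>2^{-\ell}$, toss a fair coin and play $a$. *File* the round in the design or the estimation sample of level $\ell$, according to the coin. End the round.
>    - **Eliminate.** Otherwise let $b(a)=K_2\big(\tilde\sigma(a)\sqrt{2^{-\ell}/n}+2^{-\ell}\big)$. Keep in $\mathcal B$ only the plans with $\tilde g(a)+b(a)\ge\max_{a'\in\mathcal B}\big(\tilde g(a')-b(a')\big)$.
> 3. If no plan has been played, play a plan in $\mathcal B$ and discard the observations.

**Regret Upper Bound.** The following is the main result. It is proved in Appendix C.

**Theorem 2 (Upper Bounds to the Regret).** *There are absolute constants $K_1,K_2,C_2$ with the following property. For all $n,T\ge2$ and $H\ge1$, every $\theta\in(0,\infty)^n$, and every sequence of finite sets of plans fixed in advance, Algorithm 1 satisfies*
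$$\mathbb E\mathsf{Reg}(T)\le C_2\Bigg(\sqrt{nL^3\sum_{t=1}^T\sigma_t^2}\;+\;n^2L^3\Bigg).$$
*If, moreover, every $\sigma_t$ is at most $\sigma$ and every nonzero gap $\Delta_t(a)$ is at least $\Delta>0$, then*
$$\mathbb E\mathsf{Reg}(T)\le C_2L^3\Big(\frac{n\sigma^2}{\Delta}+n^2\Big).$$

Regret never exceeds $T$, so the first bound matches (1) up to logarithmic factors.

The proof rests on two facts. The total surprise in a design sample is $\mathcal O(n^2L^2)$, whichever plans are played. A plan with score at most $\rho$ is predicted with error $\mathcal O(\sigma_\theta(a)\sqrt{\rho/n}+\rho)$. The corresponding bound for the pilot is only $\mathcal O(\sigma_\theta(a)\sqrt\rho+\rho)$, which would lead to regret $n\sqrt T$. The linear correction gains the factor $\sqrt n$.

## 5 Connection with Ranking Feedback and Inventory Planning

Any known $[0,1]$-valued function of a top-$m$ ranking is the reward of a plan of length $m$. Theorem 2 therefore gives $\tilde{\mathcal O}(\sqrt{nT}+n^2)$ for all such objectives. For revenue, longer feedback improves the rate.

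**Theorem 3 (Rankings and Selling Seasons).** *In the setting of Theorem 2, suppose that all available plans are stock plans of length $H$. Then*
$$\mathbb E\mathsf{Reg}(T)\le C_2\big(\sqrt{nTL^3/H}+n^2L^3\big).$$
*In particular, for top-$m$ plans the regret is $\tilde{\mathcal O}(\sqrt{nT/m}+n^2)$.*

The feasible assortments, the feasible stocks and the revenues are arbitrary and may change from round to round. A no-choice option may be absent or have any positive weight.

By Theorem 1, the bound for top-$m$ plans is optimal up to logarithmic factors, in the worst case over the feasible assortments, when $n\ge3m$ and $T\ge mn^3$. The gain of $\sqrt m$ that Migali et al. (2026) found for the top-$k$ objective thus also holds for revenue.

For a retailer with $H$ customers per season, the regret in total revenue is $\tilde{\mathcal O}(\sqrt{nHT}+n^2H)$. The leading term is that of an MNL bandit with $HT$ customers, although the retailer decides only once per season and stock-outs determine the later menus.

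## 6 Conclusions

For known plans with observed PL choices, offered in sets fixed in advance, the worst-case regret at reward variance $\sigma^2$ is $\min\{T,\sigma\sqrt{nT}+n^2\}$ up to factors polylogarithmic in $nHT$. The spread of the weights, the number of plans and the form of the reward play no further role.

Two questions remain open. Our independence argument does not cover sets $\mathcal A_t$ chosen in response to past observations. Algorithm 1 also computes expectations for every available plan, and we do not know whether a planning oracle suffices to attain the same rate efficiently.

## A Related Works

**MNL Bandits and Ranking Feedback.** Confidence intervals from pairwise win counts are used by Saha and Gopalan (2019), Saha and Gaillard (2025) and Migali et al. (2026). Our set $\mathcal C$ is of this kind. The closest one-step algorithm is that of Zhang et al. (2026). It uses Auer's levels to obtain a leading term $\sqrt{dT\log n}$ with $d$ features, and its additive term depends on $1/\kappa$. Liang et al. (2023) study online inventory decisions under MNL substitution, the application in Section 5. Chierichetti et al. (2026) learn a model with arbitrary weights on all menus, with free choice of queries and no regret objective.

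**Multi-Stage Problems.** Variance-dependent bounds with logarithmic dependence on the episode length are known for linear mixture MDPs (Zhou and Gu, 2022) and for general model classes (Wang et al., 2025). We borrow the down-weighting of uncertain observations from the former line of work, and the passage from Hellinger distance to variance from the latter. Boudart et al. (2026) give variance-aware bounds for MDPs with logistic transitions. The leading terms in these works scale at least linearly with the parameter dimension. The square root in Theorem 2 uses two features of the PL model: there are only $\binom n2$ comparison directions, and information matrices are graph Laplacians.

**Estimation.** The quantity $R_{ij}$ is an effective resistance. Its role in estimation from comparisons is studied by Hendrickx et al. (2019) and Chen (2023). Random pivots are a form of sampling of alternatives (McFadden, 1978) and of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). The estimate $\tilde u$ is a one-step estimator (van der Vaart, 1998). Chain rules for the Hellinger distance go back to Jayram (2009), and Lemma 12 proves the version we need.

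## B Analysis for the Regret Lower Bounds

*Proof of Theorem 1.1.* Let $q=\lfloor n/m\rfloor-1$, so that $q\ge\max\{2,n/(2m)\}$. Form $m$ disjoint groups of $q$ arms with revenue $1$, and take $m$ further arms with revenue $0$. An assortment consists of these $m$ zero-revenue arms and one arm from each group. In each group, one independently and uniformly chosen *good* arm has weight $1+\epsilon$, where $\epsilon=\frac12\sqrt{q/T}\le1$. All other weights equal $1$.

We generate rankings by ordering independent exponential clocks with rates $\theta_i$.

*Effect of one weight.* Fix an assortment and an arm $i$ in it with revenue $1$. Let $X$ be the $m$-th smallest clock among the other $2m-1$ arms, and let $E$ be the event that this clock belongs to a zero-revenue arm. Arm $i$ enters the top $m$ exactly when its clock is below $X$, and it then displaces the owner of $X$. Raising $\theta_i$ from $1$ to $1+\epsilon$ therefore raises the expected total revenue by
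$$\mathbb E\big[\mathbb I_E\,(e^{-X}-e^{-(1+\epsilon)X})\big]\ge\epsilon\,\mathbb E\big[\mathbb I_E\,Xe^{-2X}\big].$$

Lowering the weights of the revenue-one arms to $1$ can only increase the number of zero-revenue arms among the first $m-1$ of these clocks. The mean of that number is thus at most $(m-1)m/(2m-1)\le m/2$. The $m$ remaining arms have total weight at most $2m$, so $\mathbb P[E]\ge1/4$.

Given the order of the clocks, $X$ is a sum of $m$ independent exponentials with rates $y_h\in[m,4m]$. Hence
$$\mathbb E[Xe^{-2X}\mid\text{order}]=\prod_h\frac{y_h}{y_h+2}\,\sum_h\frac1{y_h+2}\ge\frac{e^{-2}}6 .$$
The increase is therefore at least $\epsilon/180$. Raising weights one at a time shows that each group whose good arm is not played adds at least $\epsilon/(180m)$ to the gap.

*Change of measure.* Fix one group and the good arms of the others. Let $T_j$ count the rounds in which the $j$-th arm of this group is played. Let $\mathbb E_j$ refer to the instance in which that arm is good, and $\mathbb E_0$ to the instance in which the group has no good arm.

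By data processing, a round containing arm $j$ contributes at most $\mathrm{KL}(\mathrm{Exp}(1)\,\|\,\mathrm{Exp}(1+\epsilon))\le\epsilon^2/2$ to the divergence between the two instances. Other rounds contribute nothing. Pinsker's inequality, Cauchy–Schwarz and $\sum_jT_j=T$ give
$$\frac1q\sum_j\mathbb E_jT_j\le\frac1q\sum_j\Big(\mathbb E_0T_j+\frac{T\epsilon}2\sqrt{\mathbb E_0T_j}\Big)\le\frac Tq+\frac{T\epsilon}2\sqrt{\frac Tq}\le\frac{3T}4 .$$
Summing over the groups, the average regret is at least $\epsilon T/720=\sqrt{qT}/1440$. □

*Proof of Theorem 1.2.* Take disjoint sets $A$ and $B$ of $q=\lfloor n/2\rfloor$ arms. For each $(i,j)\in A\times B$ there is a plan that shows $\{i,j\}$ and pays $1$ if $j$ is chosen and $0$ otherwise. Draw $(i^*,j^*)\in A\times B$ uniformly. Give weight $M^3$ to the arms of $A\setminus\{i^*\}$, weight $M^2$ to $j^*$, weight $M$ to $i^*$, and weight $1$ to all other arms.

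As $M\to\infty$, all variances tend to zero. The average regret tends to that of a deterministic game in which the arm from $A$ is chosen unless the menu is $\{i^*,j^*\}$. In that game, the probability of having played this menu by round $t$ is at most $t/q^2$. Each round $t\le q^2/2$ therefore has expected regret at least $1/2$. A sufficiently large $M$ proves the claim. □

## C Analysis for the Regret Upper Bound

Throughout, $C$ denotes an absolute constant that may change from line to line. A subscript $t$ refers to the start of round $t$, and $\|v\|_M^2=v^\top Mv$. The auxiliary Lemmas 11 to 14 and Facts 15 and 16 are in Appendix D.

### C.1 Reduction to Bounded Utilities

Sort the utilities, shrink to $L$ every consecutive gap larger than $L$, and shift the smallest utility to $0$. The new vector lies in $[0,nL]^n$.

In a given menu, consider the arms that are not separated from its best arm by a shrunk gap. Their weight ratios are unchanged. The other arms have total probability at most $ne^{-L}$ under both vectors. Every choice distribution therefore moves by at most $ne^{-L}$ in total variation, and the law of every round moves by at most
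$$\epsilon_0=nHe^{-L}\le T^{-4}.$$
In Sections C.2 and C.3, $u$ denotes the new vector, and $g(a)$ and $\sigma(a)$ are computed under it. We return to the original weights in Section C.4.

### C.2 Concentrations

Fix a level $\ell$. Its matrices $V_t$ and $\hat V_t$ lie between $\lambda\,\mathrm{Id}$ and $3HT\,\mathrm{Id}$. In particular,
$$\ln(\det V_t/\lambda^n)\le CnL. \tag{4}$$
The choice of $\lambda$ also gives $\lambda\|\hat u_t-u\|_2^2\le1$.

**Lemma 4 (Win Counts).** *The event $\mathcal E_1=\{u\in\mathcal C_t\text{ for all }t\}$ fails with probability at most $n^2HTe^{-L}$. On $\mathcal E_1$, every duel $(x,o)$ that can be produced in a round $t'\le t$ satisfies $|x^\top u-o|\le6$ and $|x^\top\hat u_t-o|\le6$.*

*Proof.* Consider the design steps at which $i$ and $j$ are both in the menu and one of them is chosen. Given the past and this event, $i$ is chosen with probability $\mu(u_i-u_j)$. These outcomes therefore form an initial segment of an i.i.d. Bernoulli sequence.

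By Chernoff's bound, the Bernoulli divergence from the mean of the first $N$ outcomes to $\mu(u_i-u_j)$ exceeds $L/N$ with probability at most $2e^{-L}$. This divergence dominates the squared Hellinger distance. A union bound over unordered pairs and $N\le HT$ proves the first claim.

The arms of a duel in round $t'$ have $W_{ij},W_{ji}>16L$ in that round and in all later ones. In any such round, every $v\in\mathcal C$ satisfies $\sqrt{N_{ij}\mu(v_i-v_j)/W_{ij}}\in[3/4,5/4]$, and likewise with $i$ and $j$ exchanged. Hence $v_i-v_j$ is within $2\ln(5/3)$ of $\ln(W_{ij}/W_{ji})$. On $\mathcal E_1$, both $o=x^\top\hat u_{t'}$ and $x^\top\hat u_t$ are thus within $4\ln(5/3)<3$ of $x^\top u$. □

**Lemma 5 (Pilot).** *On $\mathcal E_1$, except with probability $e^{-L}$, we have $\|\hat u_t-u\|^2_{V_t}\le CnL$ for all $t$.*

*Proof.* The weight of a duel depends only on the past and on the unordered pair. By (2), we may apply Fact 15 with the vectors $\sqrt w\,x$ and the noises $\sqrt w\,(Y-\mu(x^\top u-o))$. With (4), it gives $\|\nabla F_t(u)\|^2_{V_t^{-1}}\le CnL$ for all $t$, except with probability $e^{-L}$.

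Let $d=\hat u_t-u$. Since $\mathcal C_t$ is convex and contains $u$, optimality of $\hat u_t$ gives $\nabla F_t(\hat u_t)^\top d\le0$. By Lemma 4,
$$\mu'(6)\big(\|d\|^2_{V_t}-1\big)\le\big(\nabla F_t(\hat u_t)-\nabla F_t(u)\big)^\top d\le\sqrt{CnL}\,\|d\|_{V_t}.$$
Solving for $\|d\|_{V_t}$ proves the claim. □

For a round $t'$ filed at level $\ell$, let $\bar G_{t'}$ be the expectation of its matrix $G_{t'}$ given the history before the round. It depends only on the plan played and on $(W_{t'},V_{t'},\hat u_{t'})$. Define
$$\bar V_t=\lambda\,\mathrm{Id}+\sum_{\text{estimation rounds }t'<t}\bar G_{t'}.$$
The learner does not know this matrix.

**Lemma 6 (The Two Samples Are Comparable).** *If $K_1$ is large enough, the event $\mathcal E_2=\{\frac18V_t\preceq\bar V_t\preceq8V_t\text{ for all }t\}$ fails with probability at most $e^{-L}$.*

*Proof.* Fix a unit vector $v$ and a number $y>0$. For a round $t$ filed at level $\ell$ with $\|v\|_{V_t}^2\le y$, put
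$$A_t=\mathbb I[\text{design}]\,\frac{v^\top G_tv}{\tau y},\qquad A'_t=\mathbb I[\text{estimation}]\,\frac{v^\top\bar G_tv}{\tau y}.$$
Set both to zero in all other rounds. By (3) they lie in $[0,1]$. Since the coin is fair and independent of the play, they have the same conditional mean $m_t$ given the history.

The processes $\exp\big(\sum A_t-(e-1)\sum m_t\big)$ and $\exp\big((1-e^{-1})\sum m_t-\sum A_t\big)$ are supermartingales, and so are their analogues for $A'$. By the maximal inequality, except with probability $4e^{-\Lambda}$, all partial sums satisfy
$$\sum A_t\le3\sum A'_t+4\Lambda,\qquad \sum A'_t\le3\sum A_t+4\Lambda .$$

Take a union bound over $v$ in a $\lambda/(60HT)$-net of the unit sphere and over $y=2^j\lambda\le6HT$ with $j\ge0$. There are at most $e^{CnL}$ such pairs, so $\Lambda=CnL$ suffices, with $C$ independent of $K_1$. Choose $K_1\ge144$ so that $8\tau\Lambda\le1/2$.

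Given $t$ and a net vector $v$, take $y$ with $\|v\|^2_{V_t}\le y\le2\|v\|^2_{V_t}$. Every earlier round filed at level $\ell$ then enters the sums, and
$$\|v\|^2_{V_t}\le3\|v\|^2_{\bar V_t}+\tfrac12\|v\|^2_{V_t},\qquad \|v\|^2_{\bar V_t}\le\tfrac72\|v\|^2_{V_t}.$$
Both matrices lie between $\lambda\,\mathrm{Id}$ and $3HT\,\mathrm{Id}$. Moving a unit vector to the net changes either quadratic form by at most $\lambda/10$, which is at most a tenth of its value. The claim follows. □

The next lemma is the central estimate.

**Lemma 7 (Decomposition of the Error).** *On the events of Lemmas 4 to 6, except with probability $Cn^2Te^{-L}$, the following holds for every $t$. There are $\alpha,\beta\in\mathbb R^n$ with $\tilde u_t=u+\alpha+\beta$ such that, for all $i,j$,*
$$(\alpha_i-\alpha_j)^2\le CL\,R_{ij,t},\qquad |\beta_i-\beta_j|\le CnL\,R_{ij,t}.$$

*Proof. Step 1: independence.* Realize the interaction as follows. For each round and each level, draw an independent coin and two independent random tapes, one for each sample. If the round is filed in that sample of that level, the corresponding tape generates its seed, pivots and choices. Rounds that are not filed use tapes of their own.

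Let $\mathcal G$ be generated by all coins and tapes of the levels below $\ell$, together with the coins and the design tapes of level $\ell$. The sets $\mathcal A_t$ are deterministic, and the scores at level $\ell$ use only its design sample. By induction on $t$, the following are $\mathcal G$-measurable:

- the samples of all lower levels, and the set $\mathcal B$ that reaches level $\ell$, if any;
- the quantities $W_t,V_t,\hat u_t$ of level $\ell$;
- whether round $t$ is filed at level $\ell$, in which sample, and with which plan.

Hence $\bar V_t$ and the events of Lemmas 4 to 6 are $\mathcal G$-measurable. Given $\mathcal G$, the estimation rounds of level $\ell$ are independent, their matrices have means $\bar G_{t'}$, and their duels satisfy (2). We condition on $\mathcal G$, assume these events, fix $t$ and drop it from the notation.

*Step 2: the matrix.* For the estimation rounds $t'<t$, the matrices $\bar V^{-1/2}G_{t'}\bar V^{-1/2}$ are independent and positive semidefinite. Since $G_{t'}\preceq\tau V_{t'}\preceq\tau V\preceq8\tau\bar V$, each has norm at most $8\tau$. Their means sum to at most $\mathrm{Id}$, so their variances sum to at most $8\tau\,\mathrm{Id}$. By Fact 16, except with probability $2ne^{-L}$,
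$$\big\|\bar V^{-1/2}\hat V\bar V^{-1/2}-\mathrm{Id}\big\|\le6\sqrt{\tau L}\le\frac1{2\sqrt n}.$$
On this event,
$$\tfrac1{16}V\preceq\hat V\preceq2\bar V\preceq16V,\qquad \big\|\bar V^{1/2}\hat V^{-1}\bar V^{1/2}-\mathrm{Id}\big\|\le n^{-1/2}. \tag{5}$$

*Step 3: the decomposition.* Let $d=\hat u-u$. With sums over the estimation duels, define the vector $\xi$, and a remainder $\psi$ for each duel, by
$$\xi=\sum wx\,\frac{Y-\mu(x^\top u-o)}{\mu'(x^\top\hat u-o)},\qquad \psi=\frac{\mu(x^\top u-o)-\mu(x^\top\hat u-o)}{\mu'(x^\top\hat u-o)}+x^\top d .$$
Lemma 4 and Taylor's theorem give $|\psi|\le C(x^\top d)^2$. Substituting into the definition of $\tilde u$ gives $\tilde u=u+\alpha+\beta$, with
$$\alpha=\hat V^{-1}(\xi+\lambda d),\qquad \beta=\hat V^{-1}\sum wx\psi .$$

*Step 4: the noise.* Fix a nonzero $\mathcal G$-measurable vector $\phi$. By (2), Lemma 4, $w\le1$ and Hoeffding's lemma,
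$$\mathbb E\big[\exp\big(\eta\,\phi^\top\xi-C\eta^2\|\phi\|^2_{\hat V}\big)\,\big|\,\mathcal G\big]\le1\qquad\text{for every }\eta\in\mathbb R .$$
Take $\eta=\pm\sqrt L/\|\phi\|_{\bar V}$ and apply Markov's inequality. On (5), except with probability $2e^{-L}$, we obtain $|\phi^\top\xi|\le C\sqrt L\,\|\phi\|_{\bar V}$.

Apply this to the $n$ columns of $\bar V^{-1/2}$, which gives $\|\xi\|_{\bar V^{-1}}\le C\sqrt{nL}$. Apply it also to $\bar V^{-1}y$ for each $y=e_i-e_j$ with $i\ne j$. By (5),
$$|y^\top\hat V^{-1}\xi|\le|y^\top\bar V^{-1}\xi|+n^{-1/2}\|y\|_{\bar V^{-1}}\|\xi\|_{\bar V^{-1}}\le C\sqrt{LR_{ij}} .$$
Moreover, $|y^\top\hat V^{-1}\lambda d|\le\|y\|_{\hat V^{-1}}\sqrt\lambda\,\|d\|_2\le4\sqrt{R_{ij}}$. This proves the bound on $\alpha$.

*Step 5: the remainder.* By Lemma 14, $|y^\top\hat V^{-1}x|\le y^\top\hat V^{-1}y\le16R_{ij}$ for every duel vector $x$. With (5) and Lemma 5,
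$$|y^\top\beta|\le CR_{ij}\sum w(x^\top d)^2\le CR_{ij}\|d\|_{\hat V}^2\le CnL\,R_{ij}.$$
A union bound over $t$ completes the proof. □

Let $\mathcal E$ be the event that the conclusions of Lemmas 4 to 7 hold at every level. It fails with probability at most $C\bar\ell n^2HTe^{-L}\le C/T$.

### C.3 Correctness

Fix a round, a level and a plan $a$. Let $P$, $\hat P$ and $\tilde P$ be the laws of the transcript of $a$, including its seed and pivots, under $u$, under $\hat u$ and under the prediction model. We write $\mathsf h^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$ for the squared Hellinger distance.

**Lemma 8 (The Score Tracks the True Surprise).** *If $u\in\mathcal C$, then $s(a)/C\le\mathbb E_PZ\le C\,s(a)$.*

*Proof.* Let $v,v'\in\mathcal C$, $p=p^v_S$ and $p'=p^{v'}_S$. We first show that
$$\mathsf h^2(p,p')\le2\sum_{i\in S}p_i\,\nu_S(i). \tag{6}$$
Put $D_{ij}=\big(\sqrt{p_ip'_j}-\sqrt{p_jp'_i}\big)^2$. Lagrange's identity gives
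$$\sum_{i,j}D_{ij}=2-2\Big(\sum_i\sqrt{p_ip'_i}\Big)^2\ge\mathsf h^2(p,p').$$
Since $D_{ij}\le p_ip'_j+p_jp'_i$, the pairs with both arms outside the core contribute at most $2p(S\setminus S^\circ)$.

Now let $i\in S^\circ$ and $j\ne i$. Consider the unit vector $y=\big(\sqrt{\mu(v_i-v_j)},\sqrt{\mu(v_j-v_i)}\big)$ and its analogue $y'$ for $v'$. The definition of $\mathcal C$ gives $\|y-y'\|_2^2\le8L/N_{ij}$. Since $W_{ij}>16L$, it also gives $N_{ij}\mu(v_i-v_j)\ge W_{ij}/2$. Therefore
$$D_{ij}=(p_i+p_j)(p'_i+p'_j)\det(y,y')^2\le\frac{p_i}{\mu(v_i-v_j)}\cdot\frac{8L}{N_{ij}}\le p_i\,\frac{16L}{W_{ij}} .$$
The ordered pairs with an arm in the core thus contribute at most $2\sum_{i\in S^\circ}p_i\nu_S(i)$. This proves (6).

Since $\nu_S\le z$, we may apply Lemma 13 with $\varepsilon=1$ and $p'_h=q_h$, taking either $P$ or $\hat P$ as the reference law. It gives
$$\mathsf h^2(P,\hat P)\le C\min\{\mathbb E_PZ,\ \mathbb E_{\hat P}Z\}.$$
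Lemma 11.1 with $f=Z$ concludes the proof. □

**Lemma 9 (Validity of the Widths).** *Let $K_2$ be large enough. On $\mathcal E$, at every level $\ell$, every plan with $s(a)\le\rho=2^{-\ell}$ satisfies*
$$|\tilde g(a)-g(a)|\le b(a)\le CK_2\big(\sigma(a)\sqrt{\rho/n}+\rho\big).$$

*Proof.* Consider a step with menu $S$ and pivot $J$. Let $p=p^u_S$ and $c=\sum_ip_iz(i)$. Let $q$ be the choice distribution of the prediction model. Define an intermediate distribution $p'$ that equals $p$ outside $D$ and equals $p(D)\,p_D^{u+\alpha}$ on $D$.

For $i\in D$ we have $R_{iJ}\le\tau z(i)$. Lemma 7 and $\tau\le1/(nL)$ give
$$(\alpha_i-\alpha_J)^2\le Cz(i)/n,\qquad |\beta_i-\beta_J|\le Cz(i).$$
In particular, these differences are bounded by an absolute constant, and $p_D^{u+\alpha}\le Cp_D^u$. Shifting all utilities by a constant does not change a choice distribution. Lemma 11.3 therefore yields
$$\mathsf h^2(p,p')=p(D)\,\mathsf h^2(p^u_D,p^{u+\alpha}_D)\le4\sum_{i\in D}p_i\big(e^{(\alpha_i-\alpha_J)/2}-1\big)^2\le\frac{Cc}n .$$
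Since $z=1$ outside $D$, it also yields
$$\mathrm{TV}(p',q)\le p(S\setminus D)+p(D)\sum_{i\in D}p_D^{u+\alpha}(i)\,\big|e^{\beta_i-\beta_J}-1\big|\le Cc .$$
If the core is empty, then $c=1$ and both bounds hold with $p'=p$.

By Lemma 8, $\mathbb E_PZ\le C\rho$. Lemma 13 with $\varepsilon=1/n$ now gives
$$|\tilde g(a)-g(a)|\le C\big(\sigma(a)\sqrt{\rho/n}+\rho\big),\qquad \mathsf h^2(P,\tilde P)\le C\rho .$$
Apply Lemma 11.1 to $(r_a-g(a))^2$ and to $(r_a-\tilde g(a))^2$. This gives $|\tilde\sigma(a)-\sigma(a)|\le C\sqrt\rho$. Exchanging $\sigma(a)$ and $\tilde\sigma(a)$ therefore changes $\sigma(a)\sqrt{\rho/n}$ by at most $C\rho$, which proves both inequalities. □

### C.4 From Levels to Regret over the Entire Horizon

**Lemma 10 (Total Surprise).** *On every history, the design rounds of any level satisfy $\sum_tZ_t\le Cn^2L^2$.*

*Proof.* The definition of $Z_t$ and (3) give, with $0/0=0$,
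$$Z_t\le16L\sum_{i\ne j}\min\Big\{1,\frac{W_{ij,t+1}-W_{ij,t}}{W_{ij,t}}\Big\}+\frac{\operatorname{tr}(V_t^{-1}G_t)}\tau .$$
Since $\min\{1,y\}\le\log_2(1+y)$, the terms of a fixed pair sum over $t$ to at most $1+\log_2(HT)$.

Since $\operatorname{tr}(V_t^{-1}G_t)\le1$, this trace is at most $2\ln(\det V_{t+1}/\det V_t)$. By (4), the traces sum to at most $CnL$. Dividing by $\tau$ gives $Cn^2L^2$. □

*Proof of Theorem 2.* We first work under the bounded utilities of Section C.1. Put $\rho_t=2^{-\ell}$ if round $t$ is filed at level $\ell$, and $\rho_t=2^{-\bar\ell-1}$ if it is not filed.

Suppose that round $t$ is filed at level $\ell$ and that $u\in\mathcal C_t$ at that level. Both facts are determined before the coin is tossed. By Lemma 8, the conditional mean of $\mathbb I[\text{design}]Z_t$ is then at least $\rho_t/C$. Apply Lemma 10 at each level. The rounds that are not filed contribute at most $1$ to $\sum_t\rho_t$, so
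$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_t\rho_t\Big]\le C\bar\ell\,n^2L^2+1\le Cn^2L^3. \tag{7}$$

On $\mathcal E$, Lemma 9 shows that an optimal plan $a^*_t$ is never eliminated. It also shows that a plan $a$ surviving a level has gap at most $2b(a)+2b(a^*_t)$. Unless $\rho_t=1/2$, the played plan has survived the level with threshold $2\rho_t$. Since all gaps are at most $1$, in every case
$$\Delta_t(a_t)\le C\big(\sigma_t\sqrt{\rho_t/n}+\rho_t\big)\qquad\text{on }\mathcal E. \tag{8}$$

Now return to the original weights. Each gap changes by at most $2\epsilon_0$ and each variance by at most $3\epsilon_0$. Since $\rho_t\ge1/(4T)\ge\epsilon_0$, inequality (8) remains true, with a larger constant, for the original gaps and variances. The law of the whole interaction changes by at most $T\epsilon_0$ in total variation, which changes the expected regret by at most $1$. The failure of $\mathcal E$ contributes at most $C$.

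Sum (8) over $t$. Cauchy–Schwarz, Jensen's inequality and (7) give
$$\mathbb E\mathsf{Reg}(T)\le C\sqrt{\frac1n\sum_t\sigma_t^2}\ \sqrt{n^2L^3}+Cn^2L^3,$$
which is the first bound.

For the second, (8) implies that either $\Delta_t(a_t)\le2C\rho_t$ or $\Delta_t(a_t)^2\le4C^2\sigma^2\rho_t/n$. Every nonzero gap is at least $\Delta$, so in both cases
$$\Delta_t(a_t)\le\Big(2C+\frac{4C^2\sigma^2}{n\Delta}\Big)\rho_t .$$
Summing and applying (7) completes the proof. □

### C.5 Rankings and Selling Seasons

*Proof of Theorem 3.* By Theorem 2, it suffices to show that a stock plan has reward variance at most $1/H$.

Give each arm $i$ an independent Poisson process of rate $\theta_i$, and keep as many of its first points as the arm has units in stock. By memorylessness, the labels of the kept points, read in time order, are distributed as the successive choices.

Condition on the first $h-1$ choices, and let $c$ be the remaining stock. Compare the outcomes $I_h=i$ and $I_h=j$ for $i\ne j$, generating the later choices from the same processes. Each of the two sets of kept points is obtained by adding one point to the set kept for the stock $c-e_i-e_j$. Their first $H-h$ points therefore differ in at most one element.

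Hence the future revenues differ by at most $1$, and so do the revenues at step $h$. The $h$-th increment of the Doob martingale of the total revenue thus has conditional range at most $2$, and variance at most $1$. The total revenue has variance at most $H$, and its average over the $H$ steps has variance at most $1/H$. □

## D Auxiliary Results

### D.1 Information Theory

**Lemma 11.** *Let $P,Q$ be distributions on a finite set, and let $f$ take values in $[0,1]$.*

1. $\big|\sqrt{\mathbb E_Qf}-\sqrt{\mathbb E_Pf}\big|\le\mathsf h(P,Q)$.
2. $|\mathbb E_Qf-\mathbb E_Pf|\le2\sqrt{\operatorname{Var}_Pf}\;\mathsf h(P,Q)+\mathsf h^2(P,Q)$.
3. *If $Q_i\propto P_ie^{\delta_i}$, then $\mathsf h^2(P,Q)\le4\sum_iP_i(e^{\delta_i/2}-1)^2$ and $\mathrm{TV}(P,Q)\le\sum_iP_i|e^{\delta_i}-1|$.*

*Proof.* The first claim is the triangle inequality for the vectors $\sqrt{fP}$ and $\sqrt{fQ}$.

For the second, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, sum against $f-\mathbb E_Pf$, and apply Cauchy–Schwarz.

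For the third, in any norm, $\big\|y'/\|y'\|-y\big\|\le2\|y'-y\|$ whenever $\|y\|=1$. Apply this to $(y,y')=(\sqrt P,\sqrt Pe^{\delta/2})$ in $\ell_2$ and to $(P,Pe^\delta)$ in $\ell_1$. □

A *choice rule* specifies, at each step $h$, a distribution on $S_h$ as a function of the transcript up to and including $(S_h,J_h)$. In the next two lemmas, seeds, menus and pivots are generated by the same mechanism under all laws. Only the choice rule differs.

**Lemma 12 (Hellinger Chain Rule).** *If the rules $(p_h)$ and $(p'_h)$ induce the laws $P$ and $P'$, then $\mathsf h^2(P,P')\le10\,\mathbb E_P\sum_h\mathsf h^2(p_h,p'_h)$.*

*Proof.* All expectations are under $P$. Let $M_0=1$ and $M_h=\prod_{k\le h}\sqrt{p'_k(I_k)/p_k(I_k)}$, so that $\mathsf h^2(P,P')=2(1-\mathbb EM_H)$. Let $\zeta$ be the first $h$ with $M_h>2$, or $H$ if there is none.

Just before the $h$-th choice, the conditional mean of $M_h$ is $M_{h-1}\big(1-\mathsf h^2(p_h,p'_h)/2\big)$. Thus
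$$A:=2(1-\mathbb EM_\zeta)=\mathbb E\sum_{h\le\zeta}M_{h-1}\,\mathsf h^2(p_h,p'_h)\le2\,\mathbb E\sum_h\mathsf h^2(p_h,p'_h).$$
Since $\mathbb EM_\zeta^2\le1$, we have $\mathbb E(M_\zeta-1)^2\le A$. Also $M_\zeta-M_H\le M_\zeta\,\mathbb I[M_\zeta>2]\le2(M_\zeta-1)^2$. Hence $\mathsf h^2(P,P')=A+2\,\mathbb E(M_\zeta-M_H)\le5A$. □

**Lemma 13 (Comparison of Transcripts).** *Let the rules $(p_h)$ and $(q_h)$ induce the laws $P$ and $Q$. Let $z_h:S_h\to[0,1]$ be determined before the $h$-th choice, and put*
$$c_h=\sum_ip_h(i)z_h(i),\qquad Z=\min\Big\{1,\sum_hz_h(I_h)\Big\},\qquad \delta=\mathbb E_PZ .$$
*Suppose that, for some $K\ge1$, $\varepsilon\in(0,1]$ and some rule $(p'_h)$, on every transcript*
$$\mathsf h^2(p_h,p'_h)\le K\varepsilon c_h,\qquad \mathrm{TV}(p'_h,q_h)\le Kc_h .$$
*Then there is a constant $C_K$, depending only on $K$, such that $\mathsf h^2(P,Q)\le C_K\delta$ and, for every $[0,1]$-valued $f$,*
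$$|\mathbb E_Qf-\mathbb E_Pf|\le C_K\big(\sqrt{\varepsilon\delta\operatorname{Var}_Pf}+\delta\big).$$

*Proof.* Let $\bar Z=\min\{1,\sum_hc_h\}$. Let $\zeta$ be the first step at which the running sum of $z_h(I_h)$ reaches $1$, or $H$ if there is none. Then $\bar Z\le\sum_{h\le\zeta}c_h+\mathbb I[Z=1]$, and
$$\mathbb E_P\sum_{h\le\zeta}c_h=\mathbb E_P\sum_{h\le\zeta}z_h(I_h)\le2\delta .$$
Hence $\mathbb E_P\bar Z\le3\delta$.

Let $P'$ be induced by the rule that uses $p'_h$ while $c_1+\dots+c_h\le1$ and uses $p_h$ afterwards. The values $c_h$ at the steps of the first kind sum to at most $\bar Z$. Lemma 12 therefore gives $\mathsf h^2(P,P')\le30K\varepsilon\delta$. By Lemma 11.1, $\mathbb E_{P'}\bar Z\le C_K\delta$.

Couple $P'$ and $Q$ step by step with maximal couplings, and give up if the running sum of $c_h$ exceeds $1$. This yields
$$\mathrm{TV}(P',Q)\le K\,\mathbb E_{P'}\bar Z+P'\Big[\sum_hc_h>1\Big]\le(K+1)\,\mathbb E_{P'}\bar Z\le C_K\delta .$$

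The first claim follows from the triangle inequality and $\mathsf h^2\le2\,\mathrm{TV}$. For the second, apply Lemma 11.2 to $(P,P')$ and add $\mathrm{TV}(P',Q)$. □

### D.2 Graph Laplacians

**Lemma 14 (Maximum Principle).** *Let $M=\lambda\,\mathrm{Id}+\sum wxx^\top$, where $\lambda>0$, every $w\ge0$, and every $x$ is a difference of two coordinate vectors. Let $y=e_i-e_j$ with $i\ne j$. Then $|y^\top M^{-1}(e_k-e_l)|\le y^\top M^{-1}y$ for all $k,l$.*

*Proof.* Let $\phi=M^{-1}y\ne0$. Summing the coordinates of $M\phi=y$ gives $\sum_k\phi_k=0$, so the maximum of $\phi$ is positive. At a maximizer $k$ we have $y_k=(M\phi)_k\ge\lambda\phi_k>0$, which forces $k=i$. Likewise, the minimum is attained at $j$. Hence $|\phi_k-\phi_l|\le\phi_i-\phi_j$ for all $k,l$. □

### D.3 Concentration Inequalities

**Fact 15** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $X_k\in\mathbb R^n$ be predictable, and let $\eta_k$ be adapted and conditionally $1$-subgaussian. Put $V_N=\lambda\,\mathrm{Id}+\sum_{k\le N}X_kX_k^\top$. With probability at least $1-\delta$, for all $N$,*
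$$\Big\|\sum_{k\le N}\eta_kX_k\Big\|^2_{V_N^{-1}}\le\ln(\det V_N/\lambda^n)+2\ln(1/\delta).$$

**Fact 16** (Tropp, 2012, Theorem 1.4). *Let $X_k$ be independent, centered, symmetric $n\times n$ matrices with $\|X_k\|\le B$ and $\|\sum_k\mathbb EX_k^2\|\le v$. Then, for all $y\ge0$,*
$$\mathbb P\Big[\Big\|\sum_kX_k\Big\|\ge y\Big]\le2n\exp\Big(-\frac{y^2/2}{v+By/3}\Big).$$
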